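\documentclass[prl,aps,10pt,reprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CH}{\mathcal{H}}

\begin{document}
\title{Can a physical density matrix be obtained sooner?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Knips \emph{et al.} inferred from the semicircle law that linear inversion of Pauli data becomes positive after about $4\cdot10^n/(1-q)^2$ copies of an $n$-qubit state with noise fraction $1-q$.
We prove that, asymptotically in $n$, this number is a barrier for all estimators and all nonadaptive single-qubit measurements, including the factor $4$.
Below it, every estimator with physical outputs has a nonvanishing trace-norm bias on some low-rank state with almost white noise.
If the qubits of each copy may be measured jointly, the threshold for these states is exactly $4\cdot8^n/(1-q)^2$ to leading order.
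Adaptivity breaks this semicircle barrier and lowers the latter threshold to exactly $8^n/(1-q)$.
\end{abstract}

\maketitle

\textit{Introduction.---}A tomographic estimate should be a physical state, and it should be correct on average.
With a fixed number of copies these demands cannot both be met exactly~\cite{Bias}, so one asks when they become approximately compatible.
Knips \emph{et al.}~\cite{Knips} studied this question for linear inversion of Pauli data.
They found that statistical noise spreads the eigenvalues of white noise into a semicircle.
For a noise fraction $1-q$, the semicircle clears zero after $N_0$ shots per setting, where
\begin{equation}
3^nN_0\sim \frac{4\cdot10^n}{(1-q)^2}.
\label{eq:knips}
\end{equation}
Later work gave operator-norm bounds for linear inversion~\cite{GKKT} and extended the random-matrix description~\cite{AKG,Keenan}.

These results concern particular estimators, and leave open whether other measurements or nonlinear data processing succeed sooner.
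General lower bounds are known for \emph{accurate} tomography: of order $10^n/\sqrt n$ for single-qubit measurements~\cite{ADLY} and $8^n$ for single-copy measurements~\cite{Chen}, both allowing adaptivity.
They do not give sharp constants.
Nor do they constrain the bias, since an inaccurate estimator can be unbiased.

Here we show that no nonadaptive single-qubit scheme improves on Eq.~(\ref{eq:knips}), even by a constant factor, if it has to tolerate slightly colored noise.
The factor $4$, which comes from the edge of the semicircle, also binds every nonadaptive single-copy scheme.
We then construct an adaptive single-copy scheme that removes this factor, and prove it optimal.
Joint measurements on several copies, for which unbiased estimators were given in Ref.~\cite{PSW}, are not considered.

\textit{Schemes and bias.---}Let $d=2^n$.
A \emph{scheme} measures $M$ copies of $\varrho$, one at a time, and returns a density matrix $\hat\varrho$.
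It is \emph{fixed} if all POVMs are chosen in advance, possibly at random, and \emph{adaptive} if they may depend on earlier outcomes.
It is \emph{local} if all POVM elements are fully separable over the $n$ qubits, and \emph{global} if they are unrestricted.
The data processing is arbitrary.
The \emph{bias} at $\varrho$ is $\|\E\hat\varrho-\varrho\|_1$.

Fix a known $q\in[0,1)$.
We write $\CS_\epsilon$ for the set of states
\begin{equation}
\varrho=q\varrho_r+(1-q)\frac{1+\Delta}{d},
\label{eq:class}
\end{equation}
where $\varrho_r$ is a state of rank at most $n^3$, $\Tr\Delta=0$, and the operator norm obeys $\|\Delta\|\le\epsilon$.
This is the noise model of Ref.~\cite{Knips} with an arbitrarily weak coloring $\Delta$.
Some coloring has to be allowed, because otherwise one could estimate $\varrho_r$ alone and add the noise by hand.

We call $\varrho_r$ \emph{$\epsilon$-flat} if $|d\langle\phi|\varrho_r|\phi\rangle-1|\le\epsilon$ for all product unit vectors $\phi$.
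The corresponding members of $\CS_\epsilon$ are called flat.
A normalized random projector of rank $n^3$ is $\epsilon$-flat with probability tending to one (SM~1).
For $q=0$, flatness is no restriction.

A Hermitian estimate $\tilde\varrho$ of unit trace, with positive and negative parts $\tilde\varrho_\pm$, can be \emph{truncated} to the state $\hat\varrho=\tilde\varrho_+/\Tr\tilde\varrho_+$.
Then
\begin{equation}
\|\hat\varrho-\tilde\varrho\|_1=2\Tr\tilde\varrho_-.
\label{eq:trunc}
\end{equation}
Our lower bounds on the bias therefore also bound the expected negativity $\E\Tr\tilde\varrho_-$ of every exactly unbiased estimator of unit trace.

\textit{Fixed schemes.---}Set
\begin{equation}
M_0=\frac{4}{(1-q)^2}\times
\begin{cases}10^n&\text{(local)},\\ 8^n&\text{(global)}.\end{cases}
\end{equation}

\textbf{Theorem 1.} \textit{Let $0<\delta<1$.}

\textit{(a) For every $\epsilon>0$ there is $c>0$ such that, for large $n$, every fixed scheme with $M\le(1-\delta)M_0$ has bias at least $c$ at some flat state in $\CS_\epsilon$.}

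\textit{(b) There is $\epsilon>0$ such that the bias of truncated linear inversion with $M=\lceil(1+\delta)M_0\rceil$ tends to zero.
This holds uniformly on the flat states in $\CS_\epsilon$ for random Pauli settings (local), and uniformly on $\CS_\epsilon$ for Haar-random bases (global).}

The proofs are given in SM~2 and SM~4.
The idea of (a) is as follows.
We take $\Delta=\kappa Z$, where $\kappa$ is small and $Z$ is a Gaussian matrix with semicircular spectrum on $[-2,2]$.
We then test the estimate against the resolvent $G=(\vartheta+\vartheta^{-1}-Z)^{-1}$, where $|\vartheta|<1$ and $\im\vartheta>0$.
For $q=0$, a vanishing bias forces
\begin{equation}
\E\Tr(\hat\varrho\,G)\to\vartheta+\kappa\vartheta^2.
\label{eq:idea}
\end{equation}
Given the data, however, $G$ can be replaced by $(\vartheta^{-1}-Z_0+\vartheta D)^{-1}$.
Here $Z_0$ is Hermitian, and $D\lesssim\gamma=4\kappa^2M/M_0$ measures the information collected.
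Since $\hat\varrho\ge0$, the left side of Eq.~(\ref{eq:idea}) thereby continues analytically, with nonnegative imaginary part, to the upper half of the disc $|\vartheta|<\gamma^{-1/2}$.
The right side has this property only up to the radius $1/(2\kappa)$.
Hence $M\gtrsim M_0$.

\textit{Adaptive schemes.---}That argument needs the measurements to be independent of the eigenvectors of $Z$.
An adaptive scheme can correlate the two.
Set
\begin{equation}
M_1=
\begin{cases}10^n/(1-q)^2&\text{(local)},\\ 8^n/(1-q)&\text{(global)}.\end{cases}
\end{equation}

\textbf{Theorem 2.} \textit{Let $0<\delta<1$.}

\textit{(a) For every $\epsilon>0$ there is $c>0$ such that, for large $n$, every adaptive scheme with $M\le(1-\delta)M_1$ has bias at least $c$ at some flat state in $\CS_\epsilon$.}

\textit{(b) There are $\epsilon>0$ and global adaptive schemes with $M\le(1+\delta)M_1$ whose bias tends to zero uniformly on $\CS_\epsilon$.
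Their number of adaptive rounds does not depend on $n$.}

The proofs are given in SM~3 and SM~6.
The gain of a factor $1-q$ comes from first locating $\varrho_r$ and measuring in its complement, a familiar use of adaptivity~\cite{Mahler,Chen}.
The gain of the factor $4$ has a different origin and is present already at $q=0$.

For $q=0$ the scheme works as follows.
In each of $L$ short rounds it makes a very noisy linear estimate of $\Delta$ on the current subspace.
It then keeps a random subspace of half the dimension, tilted towards the \emph{small} eigenvalues of that estimate.
Together these rounds use about $16d^3/L$ copies.
A final round with about $td^3$ copies, for any $t>1$, gives a linear estimate $y$ of $\Delta$ on the remaining subspace.
Up to a small correction, the output is
\begin{equation}
\hat\varrho\propto\left(1+t^{-1}-2^Ly\right)^{-2}
\label{eq:square}
\end{equation}
on that subspace, and zero elsewhere.
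Loosely speaking, the short rounds weight the eigenvectors of $\Delta$ by $(1+\Delta)^{-1}$.
The last round must then supply the weight $(1+\Delta)^2$, and it can do so with a square, which is positive.

\textit{Conclusions.---}For low-rank states with almost white noise, the count of Ref.~\cite{Knips} limits all fixed local tomography.
Entangling the qubits of each copy changes $10^n$ to $8^n$ and leaves the semicircle constant in place.
Adaptivity then saves exactly a further factor $4/(1-q)$.

All of these statements are asymptotic, and our proofs do not give the constant $c$ explicitly.
The adaptive estimator is physical and correct on average, but a single output is not close to $\varrho$, because its noise part has rank at most $d/2^L$.
For adaptive local schemes on flat states, we have located the threshold only between $10^n/(1-q)^2$ and $4\cdot10^n/(1-q)^2$.

\clearpage
\onecolumngrid
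\section*{\large Supplemental Material}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms, and $\tau$ for the trace divided by the dimension.
Limits refer to $n\to\infty$, and constants $C$ do not depend on $n$.

\section{SM~1: Random colored noise}

Put $K=10^n-1$ in the local case and $K=(d+1)(d^2-1)$ in the global case.
Suppose that, along a subsequence of $n$, there are schemes with $M\le\alpha K$ whose bias tends to zero uniformly on the flat states in $\CS_\epsilon$.
Parts (a) of both theorems follow by contradiction once we show $\alpha\ge\lim M_0/K$ and $\alpha\ge\lim M_1/K$, respectively.
Fix $0<\kappa\le\min(\epsilon/4,1/8)$ and let $\lambda=(1-q)\kappa$.

\subsection{The prior}

Let $P$ run over the Pauli strings other than the identity, and let $|P|$ be the number of nontrivial factors.
Put $c_P^2=3^{|P|}/(10^n-1)$ in the local case and $c_P^2=1/(d^2-1)$ in the global case, so that $\sum_Pc_P^2=1$.
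The local choice reproduces the statistical noise found in Ref.~\cite{Knips}; priors concentrated on long Pauli strings also appear in Ref.~\cite{ADLY}.
For a real vector $h$ define
\[
A(h)=\sum_Pc_Ph_PP,\qquad \|A(h)\|_2\le v|h|,\qquad v^2=d\max_Pc_P^2 .
\]
Thus $v^2\sim0.6^n$ or $v^2\sim1/d$.
In both cases $v^2\sqrt d\to0$.

Let $Z=A(g)$ with $g$ standard Gaussian, so that $\E Z^2=1$.
The bound of Ref.~\cite{BBvH} for Gaussian matrices reads
\begin{equation}
\E\|Z\|\le2+Cv^{1/2}(\log d)^{3/4}=2+o(1).
\label{eq:normZ}
\end{equation}
Define the cutoff $\chi(g)=\min\{1,(4-\|Z\|)_+\}$.
Then $|\nabla\chi|\le v$, and $\E\chi\to1$ by Gaussian concentration.

Next let $\varrho_r$ be a normalized Haar-random projector of rank $n^3$.
For each unit vector $\phi$~\cite{HLW},
\begin{equation}
\Pr\left(|d\langle\phi|\varrho_r|\phi\rangle-1|>\kappa/2\right)\le2e^{-\kappa^2n^3/C}.
\label{eq:flat}
\end{equation}
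The product vectors have a $\kappa/(4d)$-net with $e^{O(n^2)}$ points, so $\varrho_r$ is $\kappa$-flat with probability tending to one.
We condition on this event, which at most doubles the right side of Eq.~(\ref{eq:flat}).
The true state is given by Eq.~(\ref{eq:class}) with $\Delta=\kappa Z$.
It is a flat member of $\CS_\epsilon$ whenever $\|Z\|\le4$.

We write $\langle X\rangle=\E[\chi X]$, averaging over $\varrho_r$, $g$, the data and all random choices of the scheme.
Let $\Pi$ project onto the kernel of $\varrho_r$, and put $\hat\varrho'=\Pi\hat\varrho\Pi\ge0$.
The bias vanishes and $\Pi$ has corank $o(d)$.
Hence every fixed function $f$ that is bounded on $[-4,4]$ satisfies
\begin{equation}
\langle\Tr\hat\varrho'f(Z)\rangle=(1-q)\langle\tau[(1+\kappa Z)f(Z)]\rangle+o(1).
\label{eq:unbiased}
\end{equation}
This is our only use of the assumption on the bias.

\subsection{The measurements}

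Refining a POVM loses no information.
We may therefore take the $i$-th POVM to be $d|\phi\rangle\langle\phi|\,\mu_i(\rd\phi)$, where $\mu_i$ is a probability measure with $\int|\phi\rangle\langle\phi|\,\rd\mu_i=1/d$.
In the local case $\mu_i$ is supported on product vectors.
Put $\xi(\phi)_P=c_P\langle\phi|P|\phi\rangle$.
Then $|\xi|^2$ equals $(4^n-1)/(10^n-1)$ in the local case and $1/(d+1)$ in the global case, so $|\xi|\le v$.
Moreover,
\begin{equation}
\int A(\xi)\,\rd\mu_i=0,\qquad\int A(\xi)^2\,\rd\mu_i=\frac1K .
\label{eq:budget}
\end{equation}
In the global case this follows from $A(\xi)=(d|\phi\rangle\langle\phi|-1)/(d^2-1)$.
In the local case, let $\phi$ have Bloch vectors $\vec r_k$.
Then $A(\xi)=(Y-1)/(10^n-1)$, where
\[
Y=\bigotimes_k(1+3\vec r_k\cdot\vec\sigma),\qquad Y^2=\bigotimes_k(10+6\vec r_k\cdot\vec\sigma).
\]
Both expressions are linear in $|\phi\rangle\langle\phi|$, so their averages are $1$ and $10^n$.
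Equation~(\ref{eq:budget}) is a matrix version of the information bound of Gill and Massar~\cite{GM}.

The outcome $\phi_i$ has density
\[
p_g(\phi)=w(\phi)+\lambda\,\xi(\phi)\cdot g,\qquad w(\phi)=1-q+qd\langle\phi|\varrho_r|\phi\rangle,
\]
with respect to $\mu_i$.
For $\|Z\|\le4$ we have $|\xi\cdot g|=|\langle\phi|Z|\phi\rangle|\le4$, and so $p_g\ge(1-4\kappa)w\ge(1-q)/2$.
For fixed and adaptive schemes alike, the gradient of the log-likelihood is
\[
\ell=\lambda\sum_{i=1}^M\frac{\xi(\phi_i)}{p_g(\phi_i)} .
\]

\subsection{Integration by parts}

Let $\Sigma$ be a real symmetric matrix with $0\le\Sigma\le1$, indexed by Pauli strings, and let $B$ be a $d\times d$ matrix with $\|B\|_1\le C$.
Both may depend on everything except $g$.
Let $\Phi$ be matrix valued and smooth in $g$.
Integrating by parts in $g$ with the data held fixed gives
\begin{equation}
\big\langle\Tr[B\,A(\Sigma(g-\ell))\,\Phi]\big\rangle
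=\sum_{P,Q}\big\langle\Sigma_{PQ}\,c_P\Tr[BP\,\partial_Q\Phi]\big\rangle
+O\!\left(v^2\,\E\big[1_{\|Z\|\le4}\|\Phi\|\big]\right).
\label{eq:parts}
\end{equation}
The last term comes from the cutoff, since $\|A(\Sigma\nabla\chi)\|\le v^2$.

\section{SM~2: Proof of the lower bound for fixed schemes}

Define
\[
F=\lambda^2\sum_i\int\frac{\xi\xi^T}{w}\,\rd\mu_i,\qquad
\Sigma=(1+F)^{-1},\qquad
b=\lambda\sum_i\frac{\xi(\phi_i)}{w(\phi_i)},\qquad e=\ell-b+Fg .
\]
The scheme is fixed, so $F$ and $\Sigma$ are independent of $g$.
With $Z_0=A(\Sigma b)$ we have
\begin{equation}
A(\Sigma(g-\ell))=Z-Z_0-A(\Sigma e).
\label{eq:split}
\end{equation}
For real $\Gamma\ge0$, the map $\eta_\Gamma(X)=\sum_{P,Q}\Gamma_{PQ}c_Pc_QPXQ$ is completely positive, and $\eta_1(1)=1$.
Put $D=1-\eta_\Sigma(1)=\eta_{1-\Sigma}(1)$, so that $0\le D\le1$.

\subsection{The remainder is small}

Condition on $\varrho_r$, on the POVMs, and on a $g$ with $\|Z\|\le4$.
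The vectors
\[
e_i=-\lambda^2\,\frac{(\xi\cdot g)\,\xi}{w\,p_g}\bigg|_{\phi=\phi_i}
\]
are independent.
They satisfy $\sum_ie_i=\ell-b$ and $\sum_i\E e_i=-Fg$.
Thus $A(\Sigma e)$ is a sum of independent centered matrices, each of norm at most $R=Cv^2$.
Its second moment is at most
\[
V=C\sum_i\int(\xi\cdot g)^2\,\frac{\lambda^2A(\Sigma\xi)^2}{w}\,\rd\mu_i .
\]
The region $(\xi\cdot g)^2\le v$ contributes at most $Cv\,\eta_{\Sigma F\Sigma}(1)\le Cv$, because $\Sigma F\Sigma\le1$.
For each $\phi$, the complementary event has Gaussian probability at most $2e^{-1/(2v)}$.
Averaged over $g$, it therefore contributes at most $CMe^{-1/(2v)}$ to $\|V\|$.
The matrix Bernstein inequality~\cite{Tropp} bounds the expected norm of the sum by $\sqrt{2\|V\|\log2d}+\frac13R\log2d$.
Hence
\begin{equation}
\langle\|A(\Sigma e)\|\rangle\to0 .
\label{eq:remainder}
\end{equation}

\subsection{The resolvent looks isotropic}

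Fix $\vartheta$ with $|\vartheta|<1$ and $\im\vartheta>0$.
Put $z=\vartheta+\vartheta^{-1}$ and $G=(z-Z)^{-1}$.
Then $\im z<0$, so $G$ is bounded, and it is $Cv$-Lipschitz in $g$ for the Frobenius norm.
The law of $Z$ is invariant under conjugation by Pauli strings, so $\E G=\bar g$ is a scalar.

For a unit vector $x$ we have $\langle x|\eta_\Sigma(G)|x\rangle=\Tr(GR_x)$ with $R_x=\eta_\Sigma(|x\rangle\langle x|)$.
Summing $P|x\rangle\langle x|P$ over all $4^n$ Pauli strings gives $d$ times the identity.
Therefore $0\le R_x\le\eta_1(|x\rangle\langle x|)\le v^2$.
Together with $\Tr R_x\le1$, this gives $\|R_x\|_2\le v$.
So $\Tr(GR_x)$ is $Cv^2$-Lipschitz in $g$.
Gaussian concentration and a net of $e^{O(d)}$ unit vectors yield
\[
\E\|\eta_\Sigma(G)-\bar g\,\eta_\Sigma(1)\|\le Cv^2\sqrt d\to0 .
\]
The same bound holds with $\Sigma$ replaced by $1$.
Gaussian integration by parts then gives $z\bar g-1=\E\tau(ZG)=\E\tau(\eta_1(G)G)=\bar g^2+o(1)$.
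The limiting equation has the roots $\vartheta^{\pm1}$, and $\im\bar g>0$.
We conclude that
\begin{equation}
\E\tau(G)\to\vartheta,\qquad \E\tau(ZG)\to\vartheta^2,\qquad\E\|\eta_\Sigma(G)-\vartheta(1-D)\|\to0 .
\label{eq:isotropy}
\end{equation}

\subsection{Analytic continuation}

Since $1-\Sigma\le F$,
\[
D\le\eta_F(1)=\lambda^2\sum_i\int\frac{A(\xi)^2}{w}\,\rd\mu_i .
\]
By Eq.~(\ref{eq:budget}), the region $w\ge1-\kappa$ contributes at most $\lambda^2\alpha/(1-\kappa)$.
The POVMs are independent of $\varrho_r$, so by Eq.~(\ref{eq:flat}) the rest has expected norm at most $CMe^{-\kappa^2n^3/C}\to0$.
Thus the event
\[
\Omega=\{D\le\gamma\},\qquad\gamma=\frac{\lambda^2\alpha}{1-2\kappa},
\]
has probability tending to one.

Consider $H(\vartheta)=\vartheta^{-1}-Z_0+\vartheta D$, whose imaginary part is
\begin{equation}
\im H=-(\im\vartheta)\,(|\vartheta|^{-2}-D).
\label{eq:imH}
\end{equation}
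For our fixed $\vartheta$ this gives $\|H^{-1}\|\le C$.
Apply Eq.~(\ref{eq:parts}) with $B=\hat\varrho'H^{-1}$ and $\Phi=G$.
Since $\partial_QG=c_QGQG$, the sum on its right side is $\langle\Tr B\eta_\Sigma(G)G\rangle$.
Equations~(\ref{eq:split})--(\ref{eq:isotropy}) give
\[
\big\langle\Tr B\,[Z-Z_0-\vartheta(1-D)]\,G\big\rangle\to0 .
\]
The square bracket equals $H-G^{-1}$.
Therefore $\langle\Tr\hat\varrho'H^{-1}\rangle=\langle\Tr\hat\varrho'G\rangle+o(1)$.
By Eqs.~(\ref{eq:unbiased}) and (\ref{eq:isotropy}),
\begin{equation}
\varphi_n(\vartheta):=\big\langle1_\Omega\Tr\hat\varrho'H(\vartheta)^{-1}\big\rangle\to(1-q)(\vartheta+\kappa\vartheta^2)
\qquad(|\vartheta|<1,\ \im\vartheta>0).
\label{eq:limit}
\end{equation}

Now let $U=\{|\vartheta|<\gamma^{-1/2},\ \im\vartheta>0\}$.
By Eq.~(\ref{eq:imH}), the functions $\varphi_n$ are analytic and locally uniformly bounded on $U$.
They satisfy $\im\varphi_n\ge0$ there, because $\hat\varrho'\ge0$.
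Vitali's theorem extends the convergence in Eq.~(\ref{eq:limit}) to all of $U$.
Hence
\[
\im(\vartheta+\kappa\vartheta^2)=(\im\vartheta)(1+2\kappa\operatorname{Re}\vartheta)\ge0\qquad\text{on }U.
\]
Letting $\vartheta\to-\gamma^{-1/2}$ gives $\gamma\ge4\kappa^2$, that is, $\alpha\ge4(1-2\kappa)/(1-q)^2$.
As $\kappa$ is arbitrarily small, Theorem~1(a) follows. \hfill$\square$

\section{SM~3: Proof of the lower bound for adaptive schemes}

We use a version of the van Trees inequality~\cite{GL} in which the estimate itself is the weight.
Write $[X]=\langle\Tr\hat\varrho'X\rangle$ and $\Xi=A(g-\ell)$.
Since $\hat\varrho'\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation}
|[\Xi(Z-\kappa)]|^2\le[\Xi^2]\,[(Z-\kappa)^2].
\label{eq:CS}
\end{equation}
We have $\langle\tau(Z^2)\rangle\to1$, and odd moments vanish by symmetry.
So Eq.~(\ref{eq:unbiased}) yields
\[
[1]\to1-q,\qquad[(Z-\kappa)^2]\to(1-q)(1-\kappa^2).
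\]

Given $\varrho_r$ and $g$, Eq.~(\ref{eq:budget}) shows that $A(\ell)$ is a sum of martingale differences with $\E\|A(\ell)\|_2^2\le CMd/K\le Cd$.
For $\Phi=\Xi$, the error in Eq.~(\ref{eq:parts}) is therefore $O(v^2\sqrt d)=o(1)$.
Apply that equation with $\Sigma=1$ and $B=\hat\varrho'$, first to $\Phi=Z-\kappa$ and then to $\Phi=\Xi$:
\[
[\Xi(Z-\kappa)]=[1]+o(1),\qquad[\Xi^2]=[1+J]+o(1),\qquad
J=\lambda^2\sum_i\frac{A(\xi(\phi_i))^2}{p_g(\phi_i)^2}.
\]
All possible outcomes satisfy $w\ge w_*$, with $w_*=1-q$ in the global case and, by flatness, $w_*=1-\kappa$ in the local case.
By Eq.~(\ref{eq:budget}), the conditional means of the terms of $J$ add up to at most
\[
\gamma'=\frac{\lambda^2\alpha}{(1-4\kappa)w_*}.
\]
The remaining martingale has expected squared Frobenius norm at most $CMv^4|\xi|^4$.
This is $O(1/d)$ in the global case and $O(0.576^n)$ in the local case.
Hence $[\Xi^2]\le(1+\gamma')[1]+o(1)$.

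Equation~(\ref{eq:CS}) now gives $1\le(1+\gamma')(1-\kappa^2)$, so $\gamma'\ge\kappa^2$.
Thus $\alpha\ge(1-4\kappa)w_*/(1-q)^2$.
Letting $\kappa\to0$ proves Theorem~2(a). \hfill$\square$

\section{SM~4: Gaussian approximation of linear inversion}

We use the following theorem of Zhai~\cite{Zhai}.
Take $m$ i.i.d.\ centered vectors in $\mathbb R^p$, each of length at most $\beta$.
Their average can be coupled to a centered Gaussian vector with the same covariance as the average, at root-mean-square distance at most $5\sqrt p\,\beta(1+\log m)/m$.
Below, $S$ denotes a matrix from the Gaussian unitary ensemble (GUE) with $\E S^2=1$.

\subsection{Random bases in a subspace}

Let $\Pi$ now project onto any subspace of dimension $k\ge d/C$, and put $\pi=\Tr\Pi\varrho$.
Measure each copy with the POVM consisting of $1-\Pi$ and $k|\phi\rangle\langle\phi|\,\rd\phi$, where $\phi$ is uniform in the subspace.
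Record $0$ or $(k+1)|\phi\rangle\langle\phi|-\Pi$, respectively.
The average $\tilde\varrho$ of $m$ records has mean $\Pi\varrho\Pi$.

\textbf{Lemma 1.} \textit{For $m\ge d^3/C$ there is a coupling with a GUE matrix $S$ on the subspace such that, uniformly in $\varrho$ and $\Pi$,}
\[
\E\big\|\tilde\varrho-\Pi\varrho\Pi-\sqrt{\pi k/m}\,S\big\|_2^2=o(1/d).
\]

\textit{Proof.}
The components along $\Pi$ contribute $O(1/m)$.
For traceless Hermitian $X$ on the subspace, the third Haar moment gives the covariance form of one record as
\[
\frac{k+1}{k+2}\left[\pi\Tr X^2+2\Tr\varrho X^2\right]-(\Tr\varrho X)^2 .
\]
Its operator $\mathcal C$ thus satisfies $\|\mathcal C-\pi\|_1=O(k)$.
The Powers--St{\o}rmer inequality gives $\|\mathcal C^{1/2}-\pi^{1/2}\|_2^2=O(k)$.
So Gaussians with covariances $\mathcal C/m$ and $\pi/m$ can be coupled at mean-square distance $O(k/m)$.
Zhai's theorem, with $p\le k^2$ and $\beta=O(k)$, adds $O(k^4\log^2m/m^2)$.
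All three terms are $o(1/d)$. \hfill$\square$

\subsection{Proof of Theorem 1(b)}

In both cases we write $\tilde\varrho=\varrho+W+\mathcal E$, with $W$ a centered Gaussian matrix and $\E\|\mathcal E\|_1\le\sqrt d\,\E\|\mathcal E\|_2\to0$.
For Haar-random bases this is Lemma~1 with $k=d$ and $W=\sqrt{d/M}\,S$.

For uniformly random Pauli settings, one record is $Y/d$, with $Y$ as in SM~1.
Its Frobenius norm is $5^{n/2}$.
Zhai's theorem gives $\E\|\mathcal E\|_2=O(n5^{-n/2})$, which suffices.
Under white noise, one record has the covariance of $\sqrt K Z/d$.
For a flat state, every outcome probability is at most $1+\epsilon$ times its white-noise value, and the same bound follows for the covariance.
Hence $\E\|W\|\le\sqrt{(1+\epsilon)K/M}\,\E\|Z\|/d$.

By Eq.~(\ref{eq:normZ}) and $\E\|S\|\le2+o(1)$, both cases satisfy
\[
d\,\E\|W\|\le(1-q)\sqrt{\frac{1+\epsilon}{1+\delta}}+o(1).
\]
For small $\epsilon$ the limit is less than $(1-q)(1-\epsilon)$, which is a lower bound on $d\varrho$.
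Gaussian concentration shows that $d\|W\|$ has variance $O(v^2)$.
Therefore
\[
\E\Tr\tilde\varrho_-\le\E\big(d\|W\|-(1-q)(1-\epsilon)\big)_++\E\|\mathcal E\|_1\to0 .
\]
Since $\E\tilde\varrho=\varrho$, Eq.~(\ref{eq:trunc}) completes the proof. \hfill$\square$

\section{SM~5: Two resolvent formulas}

For $k\times k$ matrices with $k\to\infty$, we write $X\simeq X'$ if $\tau(TX)-\tau(TX')\to0$ in probability for every deterministic sequence $T$ of bounded norm.
Both formulas below are forms of known results.
Part (i) describes a sketched inverse~\cite{Sketch}, and part (ii) is a case of semicircular subordination~\cite{Free}.

\textbf{Lemma 2.} \textit{Let $N$ be deterministic with $1/C\le N\le C$.}

\textit{(i) If $X$ is a $k\times k/2$ matrix of independent standard complex Gaussians, then $X(X^\dagger NX)^{-1}X^\dagger\simeq(N+\omega)^{-1}$, where $\omega>0$ solves $\tau[N(N+\omega)^{-1}]=1/2$.}

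\textit{(ii) Let $\theta$ be real, with $|\theta|$ bounded away from $0$ and below $1$ by fixed margins. If $\|N-1\|\le(1-|\theta|)^2/2$ and $\tau(N^{-1})\to1$, then $(N+\theta^2+\theta S)^{-1}\simeq N^{-1}$.}

\textit{Proof.}
(i) Call the left side $R$ and put $\zeta=\Tr(X^\dagger NX)^{-1}$.
Then $\|R\|\le C$, and $\E\zeta$ lies between two positive constants.
Gaussian integration by parts in the last factor $X^\dagger$ gives $\E R=\E[\zeta(1-RN)]$.
The least singular value of $X/\sqrt k$ has bounded negative moments of every fixed order.
By the Gaussian Poincar\'e inequality, the variances of $\zeta$ and $\tau(TR)$ therefore tend to zero.
Thus $R\simeq(N+1/\E\zeta)^{-1}$, and $\tau(RN)=1/2$ identifies $1/\E\zeta=\omega+o(1)$.

(ii) Pass to a subsequence along which $\theta$ and the joint $*$-moments of $N$ and $T$ converge.
We have $N+\theta^2\ge2|\theta|+(1-|\theta|)^2/2$, so the inverse is bounded with probability tending to one.
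Asymptotic freeness and subordination~\cite{Free} state that
\[
(N+\theta^2+\theta S)^{-1}\simeq R:=(N+\theta^2-\theta^2h)^{-1}>0,
\]
where $h$ is the limit of the normalized trace of either side.
The semicircle average of $(2+x)^{-1}$ is $1$, so $h\le1/|\theta|$.
The resolvent identity for $R$ and $N^{-1}$ gives
\[
h-1=(h-1)\lim\theta^2\tau(RN^{-1}).
\]
The last limit is at most $|\theta|\limsup\|N^{-1}\|<1$.
Hence $h=1$. \hfill$\square$

\section{SM~6: The optimal adaptive scheme}

Choose $t>1$ and an integer $L$ with $t+16/L<1+\delta$.
Put
\[
s_j=2^{-j}L/4\quad(0\le j<L),\qquad s_L=2^{-L}/\sqrt t .
\]
Then choose $\epsilon>0$ sufficiently small in terms of $t$, $L$ and $\delta$.

\subsection{Definition}

\emph{Removing the low-rank part.}
Measure $m=\lceil d^3/n\rceil$ copies in Haar-random bases.
For $\zeta\le1$, linear inversion obeys $\Pr(\|\tilde\varrho-\varrho\|\ge\zeta)\le de^{-3m\zeta^2/(16d)}$~\cite{GKKT}.
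So $\|\tilde\varrho-\varrho\|\le3n/d$ with probability tending to one, and we work on this event.

Let $\hat\varrho_r$ minimize $\|q\hat\varrho_r-\tilde\varrho\|$ among states of rank at most $n^3$.
Then $q\|\hat\varrho_r-\varrho_r\|_1=O(n^4/d)$.
Let $\CH_0$ be the orthogonal complement of the top $2^Ln^3$ eigenvectors of $\tilde\varrho$.
Its dimension is divisible by $2^L$.
By Weyl's inequality, the compression of $dq\varrho_r$ to $\CH_0$ has norm $O(n)$.
Its rank is at most $n^3$, so its Frobenius norm is $o(\sqrt d)$.
The same holds on every subspace of $\CH_0$.

\emph{Round $j=0,\dots,L$.}
We are given a subspace $\CH_j$ of dimension $k_j=2^{-j}k_0$.
Let $\tau_j$ be its normalized trace and $a_j$ the compression of $\Delta$ to it.
Apply the measurement of Lemma~1 in $\CH_j$ to
\[
m_j=\left\lceil\frac{(1+2\epsilon)\,d^3}{(1-q)\,4^js_j^2}\right\rceil
\]
new copies, and form $d\tilde\varrho/(1-q)-1$ on $\CH_j$.
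By Lemma~1, the Gaussian noise in this matrix has variance $d^2\pi k_j/[(1-q)^2m_j]$, which is less than $s_j^2$ for large $n$.
Add a computer-generated GUE matrix to raise the variance to $s_j^2$, using the observed frequency in place of $\pi$.
Clip the eigenvalues to $[-2s_j-2\epsilon,\,2s_j+2\epsilon]$ and call the result $y_j$.

Clipping contracts the Frobenius norm.
Conditionally on the earlier rounds, we therefore have
\begin{equation}
\tau_j\big[(y_j-a_j-s_jS_j)^2\big]\to0\quad\text{in probability},
\label{eq:round}
\end{equation}
with $S_j$ a GUE matrix on $\CH_j$.
If $j<L$, draw a new $k_j\times k_j/2$ Gaussian matrix $X$ and set
\[
\CH_{j+1}=\operatorname{range}(\psi_jX),\qquad\psi_j=\left(\tfrac94s_j+y_j\right)^{-1/2}.
\]

\emph{Output.}
Let $\hat\nu$ be $\tau_0(y_0^2)-s_0^2$, clipped to $[0,\epsilon^2]$.
By Eq.~(\ref{eq:round}), $\hat\nu-\nu\to0$ in probability, where $\nu=\tau(\Delta^2)$.
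Define
\begin{equation}
f_\nu(y)=\frac{1-t^{-1}+\nu\left[C_L(2t^{-1}-2^Ly)-2^L\right]}{(1+t^{-1}-2^Ly)^2},
\qquad C_L=\frac{16(2^L-1)}{7L^2}.
\label{eq:f}
\end{equation}
Since $1+t^{-1}>2/\sqrt t$, for small $\epsilon$ the function $f_{\hat\nu}$ is positive and bounded on the clipping interval of round $L$.
The output is the density matrix
\[
\hat\varrho=q\hat\varrho_r+(1-q)\frac{f_{\hat\nu}(y_L)}{\Tr f_{\hat\nu}(y_L)},
\]
where operators on $\CH_L$ are extended by zero.
The total number of copies is $[(1+2\epsilon)(t+16/L)+o(1)]\,d^3/(1-q)$.
For small $\epsilon$ and large $n$, this is at most $(1+\delta)M_1$.

\subsection{A quantity preserved by every round}

Fix any sequence of states in $\CS_\epsilon$ and any deterministic sequence $T$ with $\|T\|\le1$.
Inside $\tau_j$, the matrix $T$ is understood to be compressed to $\CH_j$.
From now on, $o(1)$ means convergence to zero in probability.

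For real $u$ near zero, define $x=x(u)$ by $\tau[(\Delta-x)N^{-1}]=0$, where $N=1+u(x-\Delta)$.
The implicit function theorem gives $x(0)=0$ and $x'(0)=\nu$.
It also bounds $x''$ on an interval around zero, with both the bound and the interval independent of $n$ and $\Delta$.
The definition implies $|x|\le\epsilon$ and
\begin{equation}
\tau(N^{-1})=1,\qquad\tau(\Delta N^{-1})=x .
\label{eq:kernel}
\end{equation}
Weights of this form are the free exponential families of Ref.~\cite{Bryc}.

For $j<L$, let $\theta_j$ be the root near $1/4$ of
\begin{equation}
\theta_j\left(\tfrac94+x/s_j-\theta_j\right)=\tfrac12 .
\label{eq:theta}
\end{equation}
Put $u_0=u$ and $u_{j+1}=2(u_j+\theta_j/s_j)$, and let $N_j=1+u_j(x-a_j)$ on $\CH_j$.
At $u=0$ we have $\theta_j=1/4$, $u_j=2^jj/L$ and $u_Ls_L=t^{-1/2}<1$.
Also $\|N_j-1\|\le2\epsilon|u_j|$.
Thus the norm conditions of Lemma~2 hold below whenever $|u|$ and $\epsilon$ are small.

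\textbf{Lemma 3.} \textit{For each fixed small $u$ and each $j\le L$, we have $\tau_j(TN_j^{-1})=\tau(TN^{-1})+o(1)$.}

\textit{Proof.}
For $j=0$ this holds because $\CH_0$ has codimension $o(d)$.
Assume it for some $j<L$ and all $T$.
The choices $T=1$ and $T=\Delta$, with Eq.~(\ref{eq:kernel}), give
\begin{equation}
\tau_j(N_j^{-1})=1+o(1),\qquad\tau_j[(x-a_j)N_j^{-1}]=o(1).
\label{eq:induct}
\end{equation}
Let $N'=1+u_{j+1}(x-a_j)$ on $\CH_j$.
Its compression to $\CH_{j+1}$ is $N_{j+1}$.
Apply Lemma~2(i) to $\psi_jN'\psi_j$, conditionally on everything before $X$ is drawn:
\begin{equation}
N_{j+1}^{-1}\oplus0=\psi_jX(X^\dagger\psi_jN'\psi_jX)^{-1}X^\dagger\psi_j
\simeq R(\omega):=\left[N'+\omega\left(\tfrac94s_j+y_j\right)\right]^{-1}.
\label{eq:halving}
\end{equation}
Here $\omega$ solves $\tau_j[N'R(\omega)]=1/2$.

We claim that $\omega=\omega_*+o(1)$, with $\omega_*=2\theta_j/s_j$.
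Equation~(\ref{eq:theta}) gives the identity
\[
N'+\omega_*\left(\tfrac94s_j+a_j+s_jS_j\right)=2\left(N_j+\theta_j^2+\theta_jS_j\right).
\]
Use Eq.~(\ref{eq:round}) and the resolvent identity to replace $y_j$ by $a_j+s_jS_j$ in $R(\omega_*)$.
Lemma~2(ii), applied conditionally on the earlier rounds, then gives $R(\omega_*)\simeq\frac12N_j^{-1}$.
By Eq.~(\ref{eq:induct}), $\tau_j[N'R(\omega_*)]=\frac12+o(1)$.
The function $\omega\mapsto\tau_j[N'R(\omega)]$ is decreasing, with slope bounded away from zero on compact intervals.
This proves the claim.

Hence $N_{j+1}^{-1}\oplus0\simeq\frac12N_j^{-1}$.
Since $k_{j+1}=k_j/2$, we obtain $\tau_{j+1}(TN_{j+1}^{-1})=\tau_j(TN_j^{-1})+o(1)$. \hfill$\square$

\subsection{Proof of Theorem 2(b)}

On $\CH_L$ put
\[
Q(u)=1+u_L(x-y_L)+u_L^2s_L^2 .
\]
Up to the error in Eq.~(\ref{eq:round}), this is $N_L+\theta^2+\theta S_L$ with $\theta=-u_Ls_L$.
Lemmas~2(ii) and~3 give, for each fixed small $u$,
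\begin{equation}
\tau_L[TQ(u)^{-1}]=\tau\big[T\,(1+u(x(u)-\Delta))^{-1}\big]+o(1).
\label{eq:final}
\end{equation}
Because $y_L$ is clipped, both sides have second derivatives in $u$ bounded by a constant.
We may therefore differentiate Eq.~(\ref{eq:final}) at $u=0$: take a difference quotient, let $n\to\infty$, and then let the step tend to zero.

On the right, the value and the derivative at $u=0$ add up to $\tau[T(1+\Delta)]$.
On the left, Eq.~(\ref{eq:theta}) gives $\rd\theta_j/\rd x=-1/(7s_j)$ at $x=0$.
From $u_L=2^L(u+\sum_{j<L}2^{-j}\theta_j/s_j)$ we find $u_L'(0)=2^L(1-C_L\nu)$, and so
\[
Q(0)=1+t^{-1}-2^Ly_L,\qquad Q'(0)=(1-C_L\nu)(2t^{-1}-2^Ly_L)+2^L\nu .
\]
The value and the derivative of $Q^{-1}$ thus add up to $[Q(0)-Q'(0)]\,Q(0)^{-2}=f_\nu(y_L)$.
Replacing $\nu$ by $\hat\nu$ changes this by $o(1)$ in norm.
Hence
\[
\tau_L[Tf_{\hat\nu}(y_L)]=\tau[T(1+\Delta)]+o(1).
\]
The case $T=1$ shows that the normalization $\tau_L[f_{\hat\nu}(y_L)]$ tends to one.
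Therefore $\Tr T\hat\varrho-\Tr T\varrho\to0$ in probability.
This difference is bounded by $2$, so its expectation also tends to zero.
Choosing for $T$ the sign of $\E\hat\varrho-\varrho$ gives $\|\E\hat\varrho-\varrho\|_1\to0$.
The sequence of states was arbitrary, so the convergence is uniform on $\CS_\epsilon$. \hfill$\square$

\end{document}
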